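# Choosing Treatment Levels After the Covariates: Sharp Limits on Evidence Collection with Gaussian Blocking Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Block-orthogonal designs protect treatment effects from block effects and treatment-by-block interactions, but their standard constructions require specially structured blocking factors. We ask how many blocking factors can be tolerated when they are observed covariates and only the treatment levels can be chosen. We consider a normal linear model with $n$ units, a fixed number $q$ of treatment factors, an intercept, and $d<n$ Gaussian covariates whose effects and interactions are unrestricted. If the levels are discrete or independent of the covariates, worst-case e-value growth for equivalence testing is zero once $d\ge n/(q+1)$. For real levels chosen after seeing the covariates, we prove that the sharp threshold is $d/n=2/(q+1)$. Below it, with high probability, bounded levels give information of order $n$ in every direction. Above it, no choice of levels identifies the treatment effect. Without an intercept, the two thresholds are $1/q$ and $(2q-1)/q^2$. For centred covariates and $q\ge2$, exactly block-orthogonal isotropic designs exist with high probability below $d/n=2(q-1)/(q^2+3q-2)$. The impossibility results hold for all covariate laws with a joint density. The existence proofs are nonconstructive.

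## 1 Introduction

A multifactor experiment should stop when the treatment effects are negligible and should estimate them precisely otherwise. Yu, Zhao and Zhu (2026) show that block-orthogonal isotropic designs serve both purposes when block effects and treatment-by-block interactions are nuisance parameters. They construct such designs by arranging treatment and blocking factors together. They also show that independent random sampling loses first-order evidence growth when the number of blocking factors approaches the sample size.

Many experiments lie between these cases. The units arrive with covariates that the experimenter can see but cannot alter, while the treatment levels remain free. How many such covariates can a well-chosen design withstand?

Counting parameters suggests an answer. With $q$ treatment factors, each covariate brings $q+1$ nuisance coefficients, so $n$ observations appear to support about $n/(q+1)$ covariates. However, the interaction columns depend on the treatment levels. The experimenter can try to make the nuisance columns linearly dependent on one another while keeping the treatment columns outside their span. We call this *nuisance alignment*, and we determine how far it can go.

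**Related work.** Allocating treatments by observed covariates is a classical problem (Harville, 1974). Recent work studies approximate balance for two-arm experiments (Harshaw et al., 2024) and its limits beyond low dimension (Cytrynbaum, 2026). Turner, Meka and Rigollet (2020) determine the order of the best imbalance attainable by signs for $d=o(n)$ Gaussian covariates with $d\to\infty$. Chewi et al. (2022) study relaxations in which signs become unit vectors. Regression adjustment with interactions is analysed by Lin (2013) and, with growing dimension, by Lei and Ding (2021). Our problem has $d$ proportional to $n$, and unrestricted nuisance coefficients require exact cancellation.

The closest algebraic analogue is interference alignment, from which we borrow the name. For $K\ge3$ users and generic complex channel matrices, Bresler, Cartwright and Tse (2014) show that each user can occupy a fraction $2/(K+1)$ of the signal space, up to rounding. Razaviyayn, Lyubeznik and Luo (2012) obtain an overlapping result. These theorems do not apply here. Covariates act through diagonal matrices, for which naive equation counting can fail badly (Cadambe and Jafar, 2008). A useful design must also be real, bounded and well conditioned.

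**Our contributions.** We make three contributions, all for fixed $q$.

The first is a necessary condition for identifiability that holds simultaneously for all real designs when the covariates have a joint density (Theorem 1). It shows that degenerate designs cannot beat the natural dimension count by more than a constant number of covariates.

The second is a matching existence theorem for Gaussian covariates (Theorem 2). In the model with an intercept, alignment doubles the tolerable ratio $d/n$ and retains root-$n$ estimation throughout the enlarged range.

The third concerns full efficiency for centred Gaussian covariates (Theorem 3). With an intercept and $q\ge4$, there is a range of $d/n$ in which every two-level design has zero worst-case growth, while some design with the same budget is exactly block-orthogonal and isotropic.

Both existence results follow from a theorem on Gaussian linear equations whose unknowns lie on a manifold satisfying a Stein identity (Theorem 4).

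## 2 Preliminaries

### 2.1 Problem Setup

For $i=1,\dots,n$, let
$$
Y_i=\iota\mu+x_i^\top\psi+z_i^\top\lambda+(x_i\otimes z_i)^\top\theta+\varepsilon_i. \tag{1}
$$
Here $x_i\in\mathbb R^q$, $z_i\in\mathbb R^d$, and $1\le d<n$. Given the design, the errors are independent standard normal variables. The nuisance parameters $\mu,\lambda,\theta$ are unrestricted. The indicator $\iota\in\{0,1\}$ records whether an intercept is present, and $\iota=0$ is the model of Yu, Zhao and Zhu.

Let $X,Z,J$ have rows $x_i$, $z_i$, $x_i\otimes z_i$. Put $W=[\iota\mathbf 1,Z,J]$, and let $P_W$ project onto its column space. The information for $\psi$ is
$$
M=X^\top(I-P_W)X,
$$
and $\psi$ is identifiable exactly when $M\succ0$.

The matrix $Z$ is either a raw covariate matrix $G$ or its *centred* version $G-\mathbf 1\bar g^\top$, where $\bar g$ is the mean row. We call the covariates *continuous* if $G$ has a density on $\mathbb R^{n\times d}$. We call them *Gaussian* if the rows of $G$ are independent $N(0,\Omega)$ vectors with $\Omega\succ0$. Results cover both raw and centred covariates unless stated otherwise.

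Put $r=q+\iota$, and let $\tilde x_i\in\mathbb R^r$ be $(1,x_i)$ if $\iota=1$ and $x_i$ if $\iota=0$. The critical ratio will be
$$
\delta_{\mathrm{id}}=\frac{q+r-1}{qr}
=\begin{cases}2/(q+1),&\iota=1,\\ (2q-1)/q^2,&\iota=0.\end{cases}
$$

### 2.2 The e-Value and GROW Criterion

The null hypothesis is $\mathcal H_0:\|\psi\|\ge\Delta$, for a fixed $\Delta>0$. Conditionally on $(X,Z)$, an e-variable is a nonnegative statistic with expectation at most one throughout the null. Following Grünwald, de Heide and Koolen (2024) and Yu, Zhao and Zhu (2026), define the optimal worst-case growth by
$$
\Gamma(\rho)=\sup_E\ \inf_{\|\psi\|\le\Delta-\rho,\ \mu,\lambda,\theta}\mathbb E[\log E\mid X,Z],
\qquad 0<\rho\le\Delta.
$$
The radial benchmark of Yu, Zhao and Zhu is
$$
\mathcal B_t(\rho)=\mathrm{KL}\big(\chi_q^2(t(\Delta-\rho)^2)\,\big\|\,\chi_q^2(t\Delta^2)\big).
$$
They note that $\mathcal B_t(\rho)\sim t\rho^2/2$ as $t\to\infty$ and $\rho\to0$. A small extension of their arguments covers arbitrary designs.

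**Lemma 1 (Evidence and information).** *If $t=\lambda_{\min}(M)$, then $\mathcal B_t(\rho)\le\Gamma(\rho)\le t\rho^2/2$.*

It therefore suffices to study $\lambda_{\min}(M)$. All proofs are in the appendices.

## 3 Necessary Conditions of Design

Parameter counting is correct for conventional designs.

**Proposition 1 (Discrete or independent levels).** *Assume continuous covariates. Suppose that $X$ is independent of $Z$, or that its entries belong to a fixed countable set. Almost surely, $M\succ0$ implies $n>rd$. Conversely, if $n\ge r(d+1)$, some fixed two-level design has $M\succ0$ almost surely.*

In particular, optimizing a two-level design after seeing the covariates cannot prevent zero worst-case growth at $d\ge n/r$.

To see what real levels add, note that $M\succ0$ exactly when some $A\in\mathbb R^{n\times q}$ satisfies
$$
A^\top X=I_q,\qquad A^\top W=0. \tag{2}
$$
Then $A^\top Y$ is unbiased for $\psi$, and $M^{-1}\preceq A^\top A$ by the Gauss–Markov theorem. Let $a_i$ be the rows of $A$ and put $B_i=a_i\tilde x_i^\top$. Equation (2) implies
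$$
\sum_iB_i=F_*,\qquad \sum_i z_i\otimes B_i=0, \tag{3}
$$
where $F_*=[0,I_q]$ if $\iota=1$ and $F_*=I_q$ if $\iota=0$.

Each unit contributes a rank-one matrix with $q+r-1$ free parameters, and each covariate imposes $qr$ equations. Their ratio is $\delta_{\mathrm{id}}$. This count is not a proof, because a design can make many equations redundant by placing all the $B_i$ in a small subspace. The next theorem shows that such designs gain nothing to first order.

**Theorem 1 (Limit of alignment).** *Assume continuous covariates. There is a constant $C_q$ such that, if $d>\delta_{\mathrm{id}}n+C_q$, then almost surely $M$ is singular for every $X\in\mathbb R^{n\times q}$. Every design then has $\Gamma(\rho)=0$ for all $\rho\in(0,\Delta]$.*

## 4 Attainability for Testing and Estimation

### 4.1 The Sharp Threshold

**Theorem 2 (Alignment with bounded levels).** *Assume Gaussian covariates, and fix $q$ and $0<\delta<\delta_{\mathrm{id}}$. There are constants $c>0$ and $n_0$, depending only on $q,\iota,\delta$, with the following property. If $n\ge n_0$ and $d\le\delta n$, then with probability at least $1-e^{-cn}$ some $X\in[-1,1]^{n\times q}$ satisfies*
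$$
M\succeq cnI_q.
$$
*For this design, $\Gamma(\rho)\ge\mathcal B_{cn}(\rho)$, and least squares has $\mathbb E\|\hat\psi-\psi\|^2\le q/(cn)$ for all nuisance values.*

Theorems 1 and 2 locate the threshold exactly. With an intercept, the model may contain almost $2n$ unrestricted nuisance coefficients and still admit an unbiased root-$n$ estimator.

The mechanism is visible for $q=\iota=1$. Choose $a$ orthogonal to $[\mathbf 1,Z]$ with no zero entries, and choose $b$ orthogonal to $Z$ with $\mathbf 1^\top b=1$. Then $x_i=b_i/a_i$ solves (2). For $q\ge2$, the rank-one constraints make the system nonlinear.

### 4.2 Double Optimality with Observed Covariates

Call a design *fully orthogonal* if
$$
X^\top[\mathbf 1,Z,J]=0,\qquad X^\top X=nI_q.
$$
These are the block-orthogonal isotropic designs with balanced treatment columns. They have $M=nI_q$, whereas every design with $\operatorname{tr}X^\top X\le nq$ has $\operatorname{tr}M\le nq$. Under this budget they are A-, D- and E-optimal. By Lemma 1, they are also first-order optimal for growth as $n\to\infty$ and $\rho\to0$.

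Let $\mathcal S$ be the sphere $\|x\|^2=q$, which contains the runs of a two-level factorial. We say that rows on $\mathcal S$ are in *general position* if every polynomial of degree at most two that vanishes on them vanishes on $\mathcal S$. Put
$$
\delta_\perp=\frac{2(q-1)}{q^2+3q-2}.
$$

**Theorem 3 (Exact block orthogonality).** *Fix $q\ge2$ and let the covariates be centred.*

*(i) Suppose they are Gaussian and $d\le\delta n$, where $\delta<\delta_\perp$ is fixed. For some $c>0$ and all large $n$, with probability at least $1-e^{-cn}$ there is a fully orthogonal design with rows in general position on $\mathcal S$.*

*(ii) Suppose they are continuous. If $d>\delta_\perp n$, almost surely no such design exists. If $d>2n/(q+2)+C_q$, almost surely no fully orthogonal design exists, even with arbitrary real rows.*

Table 1 compares the ratios for the model with an intercept.

**Table 1. Critical values of $d/n$ for centred Gaussian covariates.**

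| Requirement | Threshold | $q=2$ | $q=4$ | $q=10$ |
|---|---|---|---|---|
| Identifiability, discrete levels | $1/(q+1)$ | 0.333 | 0.200 | 0.091 |
| Full orthogonality, general position on $\mathcal S$ | $\delta_\perp$ | 0.250 | 0.231 | 0.141 |
| Identifiability, real levels | $2/(q+1)$ | 0.667 | 0.400 | 0.182 |

We have $\delta_\perp>1/(q+1)$ for every $q\ge4$. Between these ratios, moving the runs from the vertices of the cube onto the surrounding sphere raises $\lambda_{\min}(M)$ from zero to $n$. Between $2/(q+2)$ and $2/(q+1)$, full orthogonality is impossible, but information of order $n$ survives.

### 4.3 Existence of the Designs

Let $\mathcal M\subset\mathbb R^m$ be a smooth embedded submanifold without boundary, of dimension $k\ge1$. Write $P_y$ for the orthogonal projection onto its tangent space at $y$, and put $\delta_*=k/m$.

**Definition 1.** A random vector $\xi\in\mathcal M$ is *admissible* if it has mean zero and finite covariance $\Sigma$, gives no mass to any proper linear subspace, and satisfies
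$$
\mathbb E\operatorname{tr}\{P_\xi\nabla^2h(\xi)\}
=\delta_*\,\mathbb E\{\xi^\top\Sigma^{-1}\nabla h(\xi)\} \tag{4}
$$
for every smooth $h:\mathbb R^m\to\mathbb R$ with bounded Hessian.

**Theorem 4 (Exact balance on a manifold).** *Suppose $\mathcal M$ carries an admissible vector, and fix $0<\delta<k/m$. There are $c>0$ and a compact set $\mathcal K\subset\mathcal M$ such that the following holds for all large $n$ and all $d\le\delta n$. Let $G\in\mathbb R^{n\times d}$ have independent standard normal entries. With probability at least $1-e^{-cn}$, every $H\in\mathbb R^{(d+1)\times m}$ with $\|H\|_F\le cn$ can be written as*
$$
H=[\mathbf 1,G]^\top\Xi,
$$
*where $\Xi\in\mathbb R^{n\times m}$ has rank $m$ and all its rows lie in $\mathcal K$.*

Thus real solutions exist as soon as the $nk$ unknowns outnumber the equations by a fixed proportion. Theorem 2 uses the manifold of rank-one matrices. Theorem 3 uses the sphere, embedded by its harmonics of degrees one and two.

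## 5 Sequential Implementation and Anytime-Validity

Suppose independent batches satisfy the assumptions of Theorem 2. In each batch, observe the covariates, choose a design with $M\succeq cnI_q$, and form the e-variable in the proof of Lemma 1 with $t=cn$. If no such design exists, use the factor one. The choice can be made measurably because the constraints are semialgebraic.

The running product is a nonnegative supermartingale under the null, even if the nuisance parameters change between batches. By Ville's inequality, it ever reaches $1/\alpha$ with probability at most $\alpha$. When $\|\psi\|\le\Delta-\rho$, its expected logarithm after $T$ batches is at least $T(1-e^{-cn})\mathcal B_{cn}(\rho)$.

Exact validity requires exact levels, but the estimator is stable under rounding. The weights constructed for Theorem 2 satisfy $\max_i\|a_i\|=O(1/n)$. Errors of size $\epsilon$ in the levels therefore cause a bias of at most $O(\epsilon)$ times the average norm of the unit-level treatment slopes.

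## 6 Conclusion

With Gaussian covariates, an intercept and a fixed number of treatment factors, choosing real levels after the covariates doubles the ratio $d/n$ at which the treatment effect remains identifiable. Over a smaller range, centred covariates cost no information at all.

These conclusions rely on model (1) and do not provide randomization-based inference. We have not determined the best constant $c$ in Theorem 2, given an efficient algorithm, or proved existence for non-Gaussian covariates. For full orthogonality with arbitrary real rows, we locate the transition only between $\delta_\perp$ and $2/(q+2)$.

## Appendix A: Proofs for Sections 2 and 3

### A.1 Proof of Lemma 1

Let $u$ be a unit eigenvector of $M$ with eigenvalue $t$. Compare $\psi=\Delta u$ with $\psi=(\Delta-\rho)u$, choosing the nuisance difference to cancel $\rho P_WXu$. The divergence between the two laws is $t\rho^2/2$. By Jensen's inequality, this bounds the expected logarithm of every e-variable at that alternative.

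For the lower bound, use $E=1$ if $t=0$. Otherwise, add independent $N(0,t^{-1}I-M^{-1})$ noise to the least-squares estimator, and let $Q$ be $t$ times the squared norm of the result. Then $Q\sim\chi_q^2(t\|\psi\|^2)$.

This family has monotone likelihood ratio. The ratio of its densities at $\|\psi\|=\Delta-\rho$ and $\|\psi\|=\Delta$ is therefore decreasing in $Q$. It has expectation at most one on the null, and expected logarithm at least $\mathcal B_t(\rho)$ on the alternative. Averaging over the added noise preserves both properties. ∎

### A.2 Reduction to Raw Covariates

The exceptional sets of matrices $Z$ in Sections A.3 and A.4 are Lebesgue-null and invariant under positive rescaling of rows. Any such set $\mathcal N$ is also null within the subspace of centred matrices.

Indeed, the map $(w,Z)\mapsto\operatorname{diag}(w)Z$, for $w\in(0,\infty)^n$ and centred $Z$ of rank $d$, is a submersion into $\mathbb R^{n\times d}$. The preimage of $\mathcal N$ is therefore null, and by invariance it is $\{(w,Z):Z\in\mathcal N\}$. Since $d<n$, almost every centred matrix has rank $d$. It thus suffices to argue for Lebesgue-almost every $Z$.

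### A.3 Proof of Proposition 1

By conditioning or a countable union, we may fix $X$. For almost every $Z$, the space $U=\operatorname{span}\{z_i\otimes\tilde x_i\}$ has the largest dimension possible for this $X$.

Suppose (3) holds at such a $Z$. If $a_i\ne0$, then $z_i\otimes\tilde x_i$ lies in the span of the other generators. Changing $z_i$ cannot increase the dimension, so $\mathbb R^d\otimes\tilde x_i\subset U$.

The span of these $\tilde x_i$ contains the rows of $F_*$. When $\iota=1$, it also contains a vector with first coordinate one. It is therefore $\mathbb R^r$, and $\dim U=rd$. The $n$ generators are dependent, so $n>rd$.

Conversely, choose $r$ two-level runs with linearly independent $\tilde x$, and give each at least $d+1$ units. Within each arm, $[\mathbf 1,Z]$ has full column rank almost surely. The arm intercepts are then identifiable, and they determine $\psi$. ∎

### A.4 A Dimension Count Allowing Degeneracy

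A *balanced configuration* is a family $B_1,\dots,B_n$ of matrices of rank at most one, of a common size at most $(q+1)\times(q+1)$, with $\sum_i z_i\otimes B_i=0$. Let $L$ be their span. For a rank-one matrix $B=ax^\top\in L$, put
$$
T_B=L\cap\{ay^\top+bx^\top:\ y,b\text{ arbitrary}\}.
$$

**Lemma A.1.** *There is $C_q$ such that, for almost every $Z$, every balanced configuration and every linear surjection $\pi:L\to\mathbb R^w$ satisfy*
$$
dw\le\sum_{i:\,\pi B_i\ne0}\dim\pi T_{B_i}+C_q. \tag{5}
$$

*Proof.* We use the standard dimension theory of semialgebraic sets (Bochnak, Coste and Roy, 1998). Fix the matrix size, $\dim L$, $w$, the set $\mathcal I=\{i:\pi B_i\ne0\}$, and the numbers $k_i=\dim\pi T_{B_i}$ for $i\in\mathcal I$. There are finitely many choices. The pairs $(L,\pi)$ form a semialgebraic family of dimension at most $C_q=2(q+1)^4$.

For a fixed pair, the rank-one matrices $B\in L$ with $\dim\pi T_B=k_i$ form a finite union of smooth semialgebraic manifolds. Their tangent spaces lie in $T_B$, so their image under $\pi$ has dimension at most $k_i$. Hence the possible $n\times w$ matrices $V$ with rows $\pi B_i$ lie in a set of dimension at most $\sum_{\mathcal I}k_i+C_q$.

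Each such $V$ has rank $w$, so $Z^\top V=0$ imposes $dw$ independent linear conditions. The compatible $Z$ form a set of dimension at most $nd-dw+\sum_{\mathcal I}k_i+C_q$. This is less than $nd$ when (5) fails. ∎

We now average (5) over a chain of quotients. The chain is chosen by the optimal-flag idea of Kempf (1978), for which we give the required argument.

**Lemma A.2.** *Let $Z$ be as in Lemma A.1 and consider a balanced configuration. Let $f$ be a nonzero homogeneous polynomial of degree $D\ge1$ on $L^p$. Suppose that, for every rank-one $B\in L$, we have $\dim T_B\le k$ and*
$$
\deg_\tau f(F+\tau F'+\tau^2F'')\le\ell
\quad\text{for all }F\in L^p,\ F'\in T_B^p,\ F''\in(\mathbb RB)^p. \tag{6}
$$
*Then*
$$
d\le\frac{\ell k}{D(k+1)}\,n+C_q.
$$

*Proof.* Given a basis $(e_j)$ of $L$, assign to each monomial of $f$ the vector $\alpha$, where $\alpha_j$ is its total degree in the $j$th coordinates of the $p$ arguments. Let $\omega$ be the point of least Euclidean norm in the convex hull of these vectors. Only finitely many hulls occur, so we can choose the basis to maximize $\|\omega\|$. Then $\omega_j\ge0$, $\sum_j\omega_j=D$, and $\alpha^\top\omega\ge\|\omega\|^2$ for every monomial.

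Put $N_t=\operatorname{span}\{e_j:\omega_j\le t\}$, and let $\pi_t:L\to L/N_t$ be the quotient map. Then
$$
\int_0^D\dim\pi_tL\,dt=D. \tag{7}
$$

Fix a rank-one $B\in L$. Any two flags have a common adapted basis. Thus there is a basis $(e_j')$ such that $N_t=\operatorname{span}\{e'_j:\omega_j\le t\}$ for all $t$, and both $\mathbb RB$ and $T_B$ are spanned by basis vectors.

The old $j$th coordinate is a combination of new coordinates $l$ with $\omega_l\ge\omega_j$. Every new monomial therefore still satisfies $\alpha^\top\omega\ge\|\omega\|^2$. The least-norm point $\omega'$ of the new hull satisfies $\omega'^\top\omega\ge\|\omega\|^2$, and maximality gives $\|\omega'\|\le\|\omega\|$. Hence $\omega'=\omega$, so $\omega$ belongs to the new hull.

Put $\gamma_j=1\{e_j'\in T_B\}+1\{e_j'\in\mathbb RB\}$. Multiplying the new $j$th coordinates by $\tau^{\gamma_j}$ and using (6) shows that $\alpha^\top\gamma\le\ell$ for every new monomial. Consequently,
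$$
\int_0^D\{\dim\pi_tT_B+\dim\pi_t(\mathbb RB)\}\,dt=\omega^\top\gamma\le\ell. \tag{8}
$$
When $\pi_tB\ne0$, the dimension of $\pi_tT_B$ is at most $k/(k+1)$ times the integrand in (8). Integrating (5) and using (7) and (8) gives $dD\le n\ell k/(k+1)+C_qD$. ∎

### A.5 Proof of Theorem 1

If $M\succ0$, equation (3) gives a balanced configuration with $F_*\in L$.

Both polynomials below change only by a nonzero factor under invertible row and column operations. In checking (6), we may therefore take $B$ to be the matrix unit in position $(1,1)$. In each argument of $F+\tau F'+\tau^2F''$, entry $(j,l)$ then has degree at most $1\{j=1\}+1\{l=1\}$.

*No intercept.* Take $f=\det$, which is nonzero at $F_*=I_q$. Lemma A.2 applies with $D=q$, $\ell=2$ and $k=2q-1$. It gives $d\le(2q-1)n/q^2+C_q$.

*With an intercept.* Let $\nu(F)\in\mathbb R^{q+1}$ be the vector of signed maximal minors of $F$. It spans $\ker F$ when $F$ has rank $q$. Take
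$$
f(F_0,\dots,F_q)=\det[\nu(F_0),\dots,\nu(F_q)].
$$
The kernel of $F_*$ is spanned by $(1,0)$. For small $t$, the kernel of $F_*+tB_i$ is spanned by $(1+tx_i^\top a_i,-ta_i)$. The $a_i$ span $\mathbb R^q$, so these kernels span $\mathbb R^{q+1}$. Thus $f$ is nonzero on $L^{q+1}$.

In (6), the minor omitting the first column has degree at most one, and the other minors have degree at most two. Each term of $f$ contains one minor of each type. Lemma A.2 applies with $D=q(q+1)$, $\ell=2q+1$ and $k=2q$. It gives $d\le2n/(q+1)+C_q$.

The statement about $\Gamma$ follows from Lemma 1. ∎

## Appendix B: Proof of Theorem 4

We plant an approximate solution, compare the planted and Gaussian laws, and then correct the solution exactly. Boosting a second-moment bound by concentration goes back to Frieze (1990). The transfer from a planted law follows the approach of Achlioptas and Coja-Oghlan (2008).

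By appending columns to $G$ and zero rows to $H$, we may assume $d=\lfloor\delta n\rfloor$. Constants $C$ depend only on $\delta$, $\mathcal M$ and the law of $\xi$. Unmarked matrix norms are operator norms. We use the standard bound $\|G\|\le3\sqrt n$, which holds with probability tending to one.

Let $\Xi$ have independent rows distributed as $\xi$, independently of $G$. It has rank $m$ almost surely. Let $\Pi$ project onto its column space, and for fixed $0<\eta<1$ define
$$
Z^\eta=G-(1-\eta)\Pi G.
$$
Put $\hat\Sigma=\Xi^\top\Xi/n$ and $\mathcal T=\{\Xi:\Sigma/2\preceq\hat\Sigma\preceq2\Sigma\}$. Then $\mathbb P(\Xi\in\mathcal T)\to1$.

### B.1 An Inequality for Gaussian Mixtures

The next lemma supplies the constant $k/m$. It resembles the Shannon lower bound in rate-distortion theory. Its proof adapts the idea behind the monotonicity arguments of Huisken (1990) and Colding and Minicozzi (2012).

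**Lemma B.1.** *Let $K\succ0$, let $V$ be a random vector in $\mathbb R^m$, and put*
$$
h(y)=\log\mathbb E_V\exp\{-\tfrac{\delta_*}{2}(y-V)^\top K^{-1}(y-V)\}.
$$
*Then $\mathbb Eh(\xi)\le\frac{\delta_*}{2}\{\log\det(K\Sigma^{-1})-m\}$.*

*Proof.* First suppose $V$ is bounded. Run the diffusion
$$
dU_t=-\delta_*\Sigma^{-1}U_t\,dt+\sqrt2\,d\mathsf B_t,
$$
started from $V$ plus independent $N(0,K/\delta_*)$ noise. Its density $p_t$ is a Gaussian mixture with bounded centres and common covariance $S_t$. Here $S_0=K/\delta_*$, $S_t\to\Sigma/\delta_*$, and
$$
\tfrac12\tfrac{d}{dt}\log\det S_t=\operatorname{tr}S_t^{-1}-\delta_*\operatorname{tr}\Sigma^{-1}.
$$
Set $h_t=\log p_t+\frac12\log\det(2\pi S_t)$, so that $h_0=h$. The Fokker–Planck equation gives
$$
\partial_th_t=\operatorname{tr}(\nabla^2h_t+S_t^{-1})+\|\nabla h_t\|^2+\delta_*y^\top\Sigma^{-1}\nabla h_t.
$$
The matrix $\nabla^2h_t+S_t^{-1}$ is a conditional covariance of a bounded vector, so it is bounded and positive semidefinite. All terms grow at most quadratically in $y$, which justifies differentiation under the expectation.

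Inserting $P_\xi$ can only decrease the trace. Applying (4) to quadratic functions gives $\mathbb EP_\xi=\delta_*I$. Applying it to $h_t$ and completing the square then gives
$$
\begin{aligned}
\tfrac{d}{dt}\mathbb Eh_t(\xi)
&\ge\delta_*\operatorname{tr}S_t^{-1}
+\mathbb E\{\|\nabla h_t\|^2+2\delta_*\xi^\top\Sigma^{-1}\nabla h_t\}\\
&\ge\delta_*\operatorname{tr}S_t^{-1}-\delta_*^2\operatorname{tr}\Sigma^{-1}
=\tfrac{\delta_*}{2}\tfrac{d}{dt}\log\det S_t.
\end{aligned}
$$
As $t\to\infty$, we have $\mathbb Eh_t(\xi)\to-\delta_*m/2$. Integration proves the claim.

For general $V$, restrict the expectation defining $h$ to $\|V\|\le R$. The resulting function is at most the one obtained by conditioning on this event, so it obeys the bound. Let $R\to\infty$ and use monotone convergence. ∎

### B.2 The Cost of Planting

**Lemma B.2.** *If Borel sets $\mathcal G_n$ satisfy $\mathbb P(Z^\eta\in\mathcal G_n)\to1$, then $\mathbb P(G\in\mathcal G_n)=e^{-o(n)}$.*

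*Proof.* Given $\Xi$, the columns of $Z^\eta$ are independent normal vectors with covariance $I-(1-\eta^2)\Pi$. Let $\Lambda_\Xi$ be their joint density relative to the law of $G$. For an independent copy $\Xi'$, put
$$
\Lambda=\mathbb E_{\Xi'}[1\{\Xi'\in\mathcal T\}\Lambda_{\Xi'}].
$$
With $\tau=(1-\eta^2)^2$ and $R=\Xi^\top(I-\tau\Pi')\Xi/n$, a Gaussian integral gives
$$
\mathbb E[\Lambda_{\Xi'}(Z^\eta)\mid\Xi,\Xi']
=\det(I-\tau\Pi\Pi')^{-d/2}
\le\Big(\frac{\det\hat\Sigma}{\det R}\Big)^{\delta_*n/2}. \tag{9}
$$

Define
$$
\Phi(A,K)=\log\det K+\frac1n\sum_i(\xi_i-A^\top\xi_i')^\top K^{-1}(\xi_i-A^\top\xi_i').
$$
Let $\hat A$ be the least-squares coefficient of $\Xi$ on $\Xi'$. Since $I-\Pi'\preceq I-\tau\Pi'$, we have $\Phi(\hat A,R)\le\log\det R+m$.

For $\Xi,\Xi'\in\mathcal T$, the matrix $\hat A$ is bounded and $(1-\tau)\Sigma/2\preceq R\preceq2\Sigma$. On this compact range, $\Phi$ is equicontinuous, uniformly in $n,\Xi,\Xi'$. Given $\zeta>0$, there is therefore a fixed finite list $(A_j,K_j)$ such that
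$$
\min_j\Phi(A_j,K_j)\le\log\det R+m+\zeta.
$$

Insert this in (9), bound the maximum by a sum, drop the restriction on $\Xi'$, and integrate its independent rows. For $\Xi\in\mathcal T$, this gives
$$
\mathbb E[\Lambda(Z^\eta)\mid\Xi]\le
\sum_j\exp\Big[\tfrac{\delta_*n}{2}\{\log\det(\hat\Sigma K_j^{-1})+m+\zeta\}+\sum_ih_j(\xi_i)\Big],
$$
where $h_j$ is the function in Lemma B.1 with $K=K_j$ and $V=A_j^\top\xi'$. By that lemma and the law of large numbers, the right side is at most $e^{\zeta n}$ with probability tending to one. Markov's inequality then gives $\mathbb P\{\Lambda(Z^\eta)\le e^{2\zeta n}\}\to1$.

Finally, $\Lambda$ is the density of $Z^\eta$ restricted to the event $\Xi\in\mathcal T$. Hence
$$
1-o(1)=\mathbb P\{\Xi\in\mathcal T,\ Z^\eta\in\mathcal G_n,\ \Lambda(Z^\eta)\le e^{2\zeta n}\}
\le e^{2\zeta n}\,\mathbb P(G\in\mathcal G_n).
$$
Since $\zeta$ is arbitrary, the lemma follows. ∎

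### B.3 Stability of the Linearized Equations

Write $\tilde Z=[\mathbf 1,Z]$, with rows $\tilde z_i$. For an index set $\mathcal I$ and $\Theta\in\mathbb R^{(d+1)\times m}$, put
$$
Q_{\mathcal I}(\Xi,Z;\Theta)=\Big(\sum_{i\in\mathcal I}\|P_{\xi_i}\Theta^\top\tilde z_i\|^2\Big)^{1/2}.
$$

**Lemma B.3.** *There are $b,\epsilon>0$, independent of $\eta$, such that with probability tending to one, $Z=Z^\eta$ satisfies*
$$
Q_{\mathcal I}(\Xi,Z;\Theta)\ge b\sqrt n\,\|\Theta\|_F
\quad\text{for all }\Theta\text{ and all }|\mathcal I|\ge(1-\epsilon)n. \tag{10}
$$

*Proof.* Fix $\delta<\delta'<\delta_*$, put $\epsilon=(\delta_*-\delta')/2$, and write $P_i=P_{\xi_i}$. Since $\mathbb EP_i=\delta_*I$, with probability tending to one we have $\Xi\in\mathcal T$ and $\sum_{\mathcal I}P_i\succeq\delta'nI$ for all the stated index sets. Condition on such a $\Xi$. The deterministic estimates below hold on the event $\|G\|\le3\sqrt n$.

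Split $\Theta$ into its first row $u^\top$ and the remaining block $U$. Then
$$
\Theta^\top\tilde z_i=u+U^\top g_i+A^\top\xi_i
$$
for a matrix $A$ with $\|A\|\le C\|U\|$. Also $Q_{\mathcal I}\ge\sqrt n(\sqrt{\delta'}\|u\|-3\|U\|_F)$, which settles the case $\|u\|\ge C\|U\|$. By homogeneity, it remains to bound
$$
F_{\mathcal I}(u,U,A)=\Big(\sum_{\mathcal I}\|P_i(u+U^\top g_i+A^\top\xi_i)\|^2\Big)^{1/2}
$$
from below over all triples with $\|U\|=1$ and $\|u\|,\|A\|\le C$. This function is $C\sqrt n$-Lipschitz.

We will choose $1=t_1>t_2>\dots>t_{m+1}>0$. Let $s_j$ denote singular values, with $s_{m+1}=0$. Every triple belongs, for some $j\le m$, to the class
$$
s_j(U)\ge t_j,\qquad s_{j+1}(U)<t_{j+1}.
$$
In this class, $U$ is within $t_{j+1}$ of a product of bounded $d\times j$ and $j\times m$ matrices. The class therefore contains a $Ct_{j+1}$-net of size at most $(C/t_{j+1})^{jd+C}$. If $F_{\mathcal I}\le t_{j+1}\sqrt n$ somewhere in the class, then $F_{\mathcal I}\le Ct_{j+1}\sqrt n$ at a net point.

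A normal vector $N$ with any mean and covariance $S$ satisfies $\mathbb Ee^{-\|N\|^2/(2t^2)}\le\det(I+S/t^2)^{-1/2}$. At a fixed net point, Markov's inequality bounds the probability of the last event by
$$
e^{Cn}\prod_{\mathcal I}\det(I+t_{j+1}^{-2}P_iU^\top UP_i)^{-1/2}. \tag{11}
$$
Now $U^\top U\succeq t_j^2\Pi_U$ for some projection $\Pi_U$ of rank $j$. Concavity of the logarithm gives
$$
\log\det(I+sP_i\Pi_UP_i)\ge\operatorname{tr}(P_i\Pi_U)\log(1+s),\qquad s>0.
$$
These traces sum to at least $j\delta'n$, so (11) is at most $e^{Cn}(t_{j+1}/t_j)^{j\delta'n}$.

A union bound over the net and the index sets gives
$$
2^ne^{Cn}(C/t_{j+1})^{j\delta n+C}(t_{j+1}/t_j)^{j\delta'n}.
$$
Because $\delta'>\delta$, this tends to zero if $t_{j+1}$ is small enough given $t_j$. Choosing the thresholds successively yields $F_{\mathcal I}\ge t_{m+1}\sqrt n$ for all triples. ∎

### B.4 Exact Correction

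Choose a nonempty compact $\mathcal K_0\subset\mathcal M$ with $\mathbb P(\xi\notin\mathcal K_0)<\epsilon/2$, and fix $\xi_*\in\mathcal K_0$. Choose $\sigma>0$ so small that the points of $\mathcal M$ within distance $\sigma$ of $\mathcal K_0$ form a compact set, and
$$
\|P_y-P_{y'}\|\le b/16
\quad\text{if }y\in\mathcal K_0,\ y'\in\mathcal M,\ \|y-y'\|\le\sigma.
$$
Let $\beta>0$ be sufficiently small in terms of these constants. Choose a compact $\mathcal K\subset\mathcal M$ containing this neighbourhood, with $\mathbb E[\|\xi-\xi_*\|^2;\xi\notin\mathcal K]<\beta^2$.

Call $Z$ *good* if some $\Xi\in\mathcal T$ with rows in $\mathcal M$ satisfies (10) and the following conditions:

1. $\|\tilde Z\|\le4\sqrt n$ and $\|\tilde Z^\top\Xi\|_F\le C\beta n$.
2. At most $\epsilon n/2$ rows lie outside $\mathcal K_0$.
3. $\sum_{\xi_i\notin\mathcal K}\|\xi_i-\xi_*\|^2\le\beta^2n$.

Take $\eta=\beta$. Then $(Z^\eta)^\top\Xi=\beta G^\top\Xi$ and $\mathbf 1^\top\Xi=o_p(n)$. By Lemma B.3 and the law of large numbers, $Z^\eta$ is good with probability tending to one.

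By Lemma B.2, the closure of the good set has Gaussian measure $e^{-o(n)}$. Distance to this set is 1-Lipschitz, so Gaussian concentration shows that its median is $o(\sqrt n)$. Concentration also shows that, for large $n$ and with probability at least $1-e^{-\beta^2n/8}$, some good $Z$ satisfies $\|G-Z\|_F<\beta\sqrt n$. Fix this $Z$ and its witness $\Xi$.

Obtain $\Xi^1$ by replacing the rows outside $\mathcal K$ with $\xi_*$. For every $\|H\|_F\le\beta n$, the triangle inequality gives $\|\tilde G^\top\Xi^1-H\|_F\le C\beta n$. Minimize
$$
\|\tilde G^\top\Xi'-H\|_F+\tfrac b4\sqrt n\,\|\Xi'-\Xi^1\|_F \tag{12}
$$
over the following compact set. Rows with $\xi_i\in\mathcal K_0$ may move in $\mathcal M$ within distance $\sigma$ of $\xi_i$, and the other rows remain as in $\Xi^1$.

A minimizer $\Xi^2$ satisfies $\|\Xi^2-\Xi^1\|_F\le C\beta\sqrt n/b$. For small $\beta$, at most $\epsilon n/2$ rows have moved the full distance $\sigma$. The remaining movable rows form a set $\mathcal I$ of size at least $(1-\epsilon)n$.

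Suppose the residual $\tilde G^\top\Xi^2-H$ is nonzero, and let $\Theta$ be its normalization to unit Frobenius norm. The tangential gradient of the first term of (12), in the rows $\mathcal I$, has norm $Q_{\mathcal I}(\Xi^2,G;\Theta)$. The second term is $(b\sqrt n/4)$-Lipschitz, so minimality bounds this norm by $b\sqrt n/4$. On the other hand, (10) gives
$$
Q_{\mathcal I}(\Xi^2,G;\Theta)
\ge Q_{\mathcal I}(\Xi,Z;\Theta)-\tfrac b{16}\|\tilde Z\|-\|G-Z\|
\ge(3b/4-\beta)\sqrt n.
$$
This is a contradiction when $\beta<b/2$. Hence $\tilde G^\top\Xi^2=H$.

All rows of $\Xi^2$ lie in $\mathcal K$. For small $\beta$ it has rank $m$, because $\Xi\in\mathcal T$ and $\|\Xi^2-\Xi\|_F\le(1+C/b)\beta\sqrt n$. The theorem follows with $c=\beta^2/8$. ∎

## Appendix C: Proofs of Theorems 2 and 3

Replacing $Z$ by $Z\Omega^{-1/2}$ preserves the nuisance column space, so we take $\Omega=I$.

### C.1 Proof of Theorem 2

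Let $\mathcal M$ consist of the rank-one $q\times r$ matrices with nonzero first column. Then $k=q+r-1$, $m=qr$ and $\delta_*=\delta_{\mathrm{id}}$.

Take $\xi=suv^\top$, where $s\sim\chi_k$ and $u,v$ are uniform on the unit spheres of $\mathbb R^q$ and $\mathbb R^r$, all independent. This vector lies in $\mathcal M$ almost surely, has mean zero and covariance $\delta_*I$, and gives no mass to a proper subspace. Writing $\mathcal L_u,\mathcal L_v$ for the spherical Laplacians, the chain rule gives
$$
\operatorname{tr}(P_\xi\nabla^2h)
=\Big(\partial_s^2+\frac{k-1}{s}\partial_s+\frac{\mathcal L_u+\mathcal L_v}{s^2}\Big)h(suv^\top).
$$
The spherical terms average to zero. Integration by parts against $s^{k-1}e^{-s^2/2}$ turns the remaining expectation into $\mathbb E[s\,\partial_sh]$. The boundary term at zero vanishes because the spherical average of $h$ is even in $s$. This proves (4).

We have $\|\bar g\|\le2$ except with exponentially small probability. For a small constant $c_1>0$, apply Theorem 4 with targets
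$$
\sum_i\xi_i=c_1nF_*,\qquad
\sum_ig_i\otimes\xi_i=
\begin{cases}0,&\text{raw covariates},\\ c_1n\,\bar g\otimes F_*,&\text{centred covariates}.\end{cases}
$$
In both cases, $\sum_iz_i\otimes\xi_i=0$.

Write $\xi_i=w_iv_i^\top$, where $v_i$ has first coordinate one. Compactness of $\mathcal K$ gives $\|w_i\|,\|v_i\|\le C_0$. Define $x_i$ by $v_i=(1,C_0x_i)$ if $\iota=1$, and by $v_i=C_0x_i$ if $\iota=0$. Put $a_i=C_0w_i/(c_1n)$.

Then $x_i\in[-1,1]^q$ and (2) holds. In particular, $A^\top Z=0$ follows in both models from the first columns of the $\xi_i$. Finally,
$$
M^{-1}\preceq A^\top A\preceq\frac{C_0^4}{c_1^2n}I_q.
$$
This gives the information and risk bounds. The lower-bound construction in Lemma 1 works for any $0<t\le\lambda_{\min}(M)$, and gives the growth bound. ∎

### C.2 Proof of Theorem 3

Let $u$ be uniform on the unit sphere of $\mathbb R^q$. Let $f_1,\dots,f_m$ be an orthonormal basis of the spherical harmonics of degrees one and two, with $\mathcal L_uf_j=-\kappa_jf_j$. Here $m=(q^2+3q-2)/2$ and $k=q-1$, so $\delta_*=\delta_\perp$. Embed the sphere by
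$$
\xi_j(u)=\sqrt{\delta_*/\kappa_j}\,f_j(u).
$$

The induced metric is orthogonally invariant, and its mean trace is $\delta_*m=k$. It is therefore the round metric. Since $\Sigma=\delta_*\operatorname{diag}(\kappa_j^{-1})$, the chain rule gives
$$
\mathcal L_u(h\circ\xi)=\operatorname{tr}(P_\xi\nabla^2h)-\delta_*\xi^\top\Sigma^{-1}\nabla h.
$$
Integrating proves (4). The harmonics have mean zero, and a nonzero combination vanishes only on a null set. Thus $\xi$ is admissible.

*(i)* Apply Theorem 4 with $H=0$, and set $x_i=\sqrt q\,u_i$, where $\xi(u_i)$ is the $i$th row of $\Xi$. The entries of $x$ and $xx^\top-I_q$ are harmonics of degrees one and two. Their sums over the design therefore vanish, both unweighted and weighted by any covariate. Since $\sum_iz_i=0$, the design is fully orthogonal. Moreover, $[\mathbf 1,\Xi]$ has rank $m+1$, which means that the rows are in general position.

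*(ii)* A fully orthogonal design in general position on $\mathcal S$ gives a matrix $\Xi$ of rank $m$ with $\mathbf 1^\top\Xi=0$ and $Z^\top\Xi=0$. The possible $\Xi$ form a semialgebraic set of dimension at most $n(q-1)$. Each imposes $dm$ independent conditions on a centred $Z$. If $dm>n(q-1)$, the compatible centred matrices therefore form a null set.

For an arbitrary fully orthogonal design, the symmetric matrices $B_i=(1,x_i)(1,x_i)^\top$ form a balanced configuration with sum $nI_{q+1}$. Their span consists of symmetric matrices, so $\dim T_B\le q+1$. As in Section A.5, Lemma A.2 applies with $f=\det$, now with $D=k=q+1$ and $\ell=2$. Together with Section A.2, it gives $d\le2n/(q+2)+C_q$ almost surely. ∎
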